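# Time–Space Tradeoffs for Finding Basic Solutions in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of turning a given solution of an $m\times n$ system in standard form into a basic solution. Our algorithms use exact real arithmetic and comparisons, read the columns once, and carry at most $m(m+r)$ real numbers from one column to the next. The block method of Beling and Megiddo can be run in this way, with $r$ proportional to its block size. For $r\ge1$ and $n\ge 24(m+r)$, we prove that every deterministic algorithm of this kind needs
$$\Omega\Big(n\Big(m+\frac{m^2}{r}+\frac{m^\omega}{m+r}\Big)\Big)$$
operations, where $\omega$ is the exponent of matrix multiplication. Without its middle term, the bound also holds for randomized algorithms. The deterministic bound is tight up to a factor $m^\epsilon$ when $r\ge m$, and when $r\le m^\alpha$, where $\alpha$ is the dual exponent. No complexity conjecture is assumed.

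**Key Words:** Basic solutions, Carathéodory's theorem, lower bounds, time–space tradeoffs, fast matrix multiplication.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and suppose we hold a solution $\bar x$ of
$$Ax=b,\qquad x\ge 0 .$$
The *basis crashing* problem asks for a *basic* solution, that is, one whose nonzero components belong to linearly independent columns.

The standard algorithm keeps a basis inverse, brings in one column at a time, and takes $O(m^2n)$ operations. Beling and Megiddo [6] bring in $r$ columns at a time and use fast matrix multiplication. They obtain $O(m^{1.62}n)$ operations, and observe that their bound approaches $O(m^{1.5}n)$, with $r$ near $\sqrt m$, if $\omega=2$. Van den Brand [8] derives comparable bounds from dynamic matrix inversion.

Once initialized, these methods sweep through the columns in order, using memory that does not grow with $n$. This matters when $A$ is too large to store. Bělík, Chan and Narayan [5], for example, prune quadrature rules with a billion points in one pass, using $O(m^2)$ memory and $O(m^2n)$ operations. When the columns can be revisited, the grouping technique of Litterer and Lyons [15] and of Maalouf, Jubran and Feldman [16] gives $O(mn+m^3\log n)$ operations (see [5]). A lower bound above $m$ per column must therefore depend on memory when $n$ is large.

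In this note we prove such bounds. Consider one-pass algorithms with memory $S$, and let $n$ be at least a large constant times $S/m$. Our main result, Theorem 4.6, has the following consequences.

- If $S=m^2+O(m)$, the standard $O(m^2n)$ bound is optimal among deterministic algorithms.
- If $S=m^2+O(m^{1.5})$, deterministic algorithms need $\Omega(m^{1.5}n)$ operations. Thus the limiting bound of [6] cannot be improved within the memory at which it is obtained.
- If $S\ge 2m^2$, the complexity is $mn+m^{\omega+1}n/S$ up to a factor $m^\epsilon$, with or without randomization. In particular, with memory $Cm^2$ for a constant $C\ge2$, the exponent $1.62$ can be lowered to any number above $\omega-1$ and to no number below it.

The lower bounds are our contribution. The matching algorithms adapt the ideas of [6], [9] and [15].

We know of no earlier time–space tradeoff for this problem. Several problems of linear algebra are known to be as hard as one matrix product [10], and we use a theorem of Andrews [3] of this type. Such results alone do not give a cost that recurs along the stream. The streaming bounds of Clarkson and Woodruff [12] concern space rather than time. Our bound for small $r$ is closest in spirit to work on dynamic algebraic problems [14] and on succinct matrix–vector multiplication [11]. The difficulty particular to basis crashing is that the algorithm answers no intermediate queries and may return any of many solutions. We show that it must nevertheless commit to discarding columns, and that discarding them safely is expensive.

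We write $a_j$ for the $j$-th column of $A$, $A_C$ for the columns indexed by $C$, $e_i$ for a unit vector, and $\mathbf 1$ for the all-ones vector. We let $M(m,s)$ bound the cost of a matrix product with dimensions $m,m,s$ in any order, and let $\omega(\rho)$ be the exponent of $M(m,m^\rho)$. Thus $\omega=\omega(1)$, and $\alpha$ is the largest $\rho$ with $\omega(\rho)=2$. It is known that $\alpha>0.32$ [20]. Recent preprints give $\omega\le 9/4$ [18] and $\alpha\ge1/2$ [2, 19]. Our proofs do not use these values.

## 2. One-pass algorithms

In this section we fix the model and describe the algorithms against which the lower bounds will be measured.

For given $m$ and $n$, a *one-pass algorithm* is a finite tree with the following nodes.

- An arithmetic node applies $+,-,\times$ or $\div$ to two available values or real constants. We require that no division by zero occur on a valid input.
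- A test node branches three ways on the sign of an available value.
- A read node makes the next part of the input available. Every path reads $b$ and then $(a_1,\bar x_1),\dots,(a_n,\bar x_n)$, in that order.
- A leaf lists the components of the output, each an available value or a constant.

The algorithm has *memory* $S$ if each read node names at most $S$ earlier values that stay available. All other earlier values are lost. A read costs $m$, and an arithmetic or test node costs $1$.

Scratch space between two reads is not charged, in either the upper or the lower bounds. Neither is discrete information, since the position in the tree records the outcome of every past test. The stored values need not be columns of $A$.

A *randomized* algorithm is a distribution on finitely many such trees that is correct on each valid input with probability at least $2/3$. Its cost is the largest expected cost on a valid input.

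Our first algorithm is the block method of [6] with two changes. The search for an initial basis is merged into the main sweep, and the pivots within a block are performed recursively, as in [9].

**Algorithm 2.1.** A block size $s\le m$ is given. We maintain a basis of $[A\ I]$, its inverse $W$, and the vector $\xi$ of basic values. The columns of $I$ are called artificial. They form the initial basis, with $W=I$ and $\xi=0$.

*Step 1.* Read the next $s$ columns, forming a matrix $N$, and compute $T=WN$.

*Step 2.* Process $T$ as follows, obtaining matrices $X,V$ such that the new inverse is $(I+XV^T)W$.

(i) Suppose $T$ is a single column $t$, belonging to index $j$. If $t_i\ne0$ for an artificial position $i$, select $i$ and put $\theta=0$. Otherwise put
$$\theta=\min\big(\{\bar x_j\}\cup\{\xi_i/|t_i|:t_i<0\}\big),$$
and select a position $i$ attaining the minimum if $\theta<\bar x_j$. Replace $\xi$ by $\xi+\theta t$. If no position was selected, return $X=0$, $V=e_1$. Otherwise place $j$ in position $i$, set $\xi_i=\bar x_j-\theta$, and return $X=(e_i-t)/t_i$, $V=e_i$.

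(ii) If $T$ has several columns, split it into halves $T_1,T_2$. Process $T_1$ to get $X_1,V_1$. Then process $T_2+X_1(V_1^TT_2)$ to get $X_2,V_2$. Return
$$X=[\,X_1+X_2(V_2^TX_1)\ \ \ X_2\,],\qquad V=[\,V_1\ \ V_2\,].$$

*Step 3.* Replace $W$ by $W+X(V^TW)$. Return to Step 1 if columns remain.

Case (i) keeps $\xi$ nonnegative, and zero in the artificial positions. It also keeps the basis times $\xi$ equal to the sum of $\bar x_ja_j$ over the processed columns. Hence the final $\xi$ gives a basic solution. This is true even if $A$ has rank less than $m$.

Fix $w>\omega$. Multiplication by $V^T$ only selects rows, so the cost of Step 2 satisfies $f(s)=2f(s/2)+O(ms^{w-1})$. Since $w>2$, this gives $f(s)=O(ms^{w-1})$. Steps 1 and 3 cost $O(M(m,s))$. In particular, a problem with at most $2m$ columns is solved in $O(m^w)$ operations.

For larger blocks we use the grouping technique of [15].

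**Algorithm 2.2.** A block size $s>m$ is given. Between blocks we keep at most $m$ weighted columns.

*Step 1.* Read $s$ more weighted columns.

*Step 2.* While more than $2m$ columns are held, divide them into $2m$ groups whose sizes differ by at most one. Apply Algorithm 2.1 to the weighted sums of the groups, with initial solution $\mathbf 1$. Multiply the weights in each group by the resulting coefficient, and drop the groups with coefficient zero.

*Step 3.* Apply Algorithm 2.1 to the columns still held. Return to Step 1 if columns remain.

Each round of Step 2 preserves the weighted sum and drops at least a third of the columns. A block therefore costs $O(ms+m^w\log(2s/m))$. The logarithm can be absorbed into $w$ when $s\le m^3$, and the first term dominates otherwise.

Both algorithms have memory $m^2+m+(s-1)(m+1)$. This is at most $m(m+r)$ for $s=\lceil r/2\rceil$, so we obtain the following.

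**Proposition 2.3.** *Fix $w>\omega$, and let $1\le r\le n$. With memory $m(m+r)$, basis crashing can be done deterministically in one pass at cost*
$$O\Big(\frac nr\big(M(m,r)+mr^{w-1}\big)\Big)\ \text{ if } r\le m,\qquad O\Big(mn+\frac{m^wn}{r}\Big)\ \text{ if } r\ge m .$$

## 3. Candidate columns

In this section we show that an algorithm with memory $S$ can keep only $S/m$ columns eligible for its output, however it encodes its data.

It is convenient to pass to the *unit problem*, in which $\bar x=\mathbf 1$ and the vector $b=A\mathbf 1$ is not supplied.

**Proposition 3.1.** *Let $r\ge1$. An algorithm for $(m+1)\times(n+1)$ basis crashing with memory $(m+1)(m+1+r)$ yields one for the $m\times n$ unit problem with memory $m(m+6r)$ and at most twice the cost.*

*Proof:* Run the given algorithm on
$$\begin{bmatrix}A&-A\mathbf 1\\0&1\end{bmatrix},\qquad b=e_{m+1},\qquad \bar x=\mathbf 1 .$$
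Every solution has last component $1$. The other components of a basic solution thus form a basic solution of the unit problem. Accumulating the last column takes $m$ more stored values and $m$ more operations per column. Finally, $(m+1)(m+1+r)+m\le m(m+6r)$. ∎

Now fix an algorithm for the unit problem, with $m\ge2$. Let $F$ be the field generated by its finitely many constants. A matrix is *generic* if its entries are algebraically independent over $F$. Generic matrices are dense, and so are the generic extensions of a generic matrix by further columns.

We consider only nodes reached by generic inputs. The values at these nodes are rational functions in $F(A)$, and such a function vanishes at a generic input only if it is identically zero.

The *region* of a node is the set of matrices at which all functions computed on the path to that node are defined, and all tested functions have the signs that the path prescribes. It is open, and membership depends only on the columns read before the node. A generic input reaches a node exactly when it lies in its region. A node that reads column $j+1$ is called a *$j$-checkpoint*.

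The next proof counts stored real numbers by differentiation, an idea that goes back to Abelson [1].

**Proposition 3.2.** *Let $v$ be a $j$-checkpoint of a tree with memory $S$, where $j<n-m$. There is a set $C_v\subseteq\{1,\dots,j\}$ with $|C_v|\le S/m$ and the following property. If a generic input passes through $v$ and receives a correct output $x$, then $x_i=0$ for all $i\le j$ outside $C_v$.*

*Proof:* Let $K\subseteq F(A)$ be generated over $F$ by the values stored at $v$ and the entries of $a_{j+1},\dots,a_n$. Let $C_v$ consist of those $i\le j$ for which all entries of $a_i$ lie in $K$. The transcendence degree of $K$ over $F$ is at most $S+m(n-j)$ and at least $m|C_v|+m(n-j)$. Hence $|C_v|\le S/m$.

Let $x$ be an output as in the statement, and let $B$ be its support, so that $|B|\le m$. The components of $x$ lie in $K$. Since the input is generic, $A_Bx_B=A\mathbf 1$ is an identity of rational functions. Since $n-j>m$, some index $\ell>j$ is not in $B$. Differentiating with respect to the entries of $a_\ell$ gives
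$$A_B\,\frac{\partial x_B}{\partial a_\ell}=I .$$
Thus $A_B$ is square and invertible. The stored values do not involve $a_\ell$, so $K$ is closed under these derivatives. Therefore $A_B^{-1}$, and with it $A_B$, has all its entries in $K$. ∎

We call the members of $C_v$ the *candidates* at $v$. They depend only on the node, so they must serve every input that reaches it. Call a matrix *pointed* if some linear functional is positive on all its columns.

**Proposition 3.3.** *Let $v$ be as above, in a correct deterministic algorithm. If a pointed $m\times j$ matrix $P$ lies in the region of $v$, then $Px=P\mathbf 1$ has a nonnegative solution supported in $C_v$.*

*Proof:* Let the functional $\lambda$ be positive on the columns of $P$, and suppose that $P\mathbf 1\notin\operatorname{cone}(P_{C_v})$. Choose $u$ with $\lambda(u)>0$ and $P\mathbf 1\notin\operatorname{cone}(P_{C_v},u)$. Any candidate column will do. If there is none, take $u$ not parallel to $P\mathbf 1$.

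Complete $P$ with $n-j$ copies of $\eta u$. For small $\eta>0$, the sum of all columns lies outside the cone of the candidates and the new columns. This remains true under small perturbations of the matrix. Otherwise we could take a limit of representations, because $\lambda$ bounds their coefficients. A nearby generic input therefore contradicts Proposition 3.2. ∎

Taking $j=m$ and $P$ nonsingular shows that $S\ge m^2$ is necessary for the deterministic unit problem when $n>2m$. Thus $r$ measures the spare memory, in columns.

## 4. Lower bounds

In this section we cut the input into *windows* of consecutive columns, each too long for all its columns to be added to the candidates. We then bound the cost of each window in two ways.

The first argument shows that an algorithm that spends much less than $m^\omega$ on a window cannot rule out any of its columns.

**Proposition 4.1.** *Let $r\ge1$, let $n\ge4(m+r)$, and let $m$ be sufficiently large. Every randomized one-pass algorithm for the unit problem with memory $m(m+r)$ has cost $\Omega(m^\omega n/(m+r))$.*

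Before giving the proof, we recall a known result.

**Fact 4.2.** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $s$. Let $f$ be a nonzero real polynomial in the entries of a matrix, vanishing on all real matrices of rank less than $s$. Any division-free circuit over $\mathbb R(\varepsilon)$ that computes $f+\varepsilon g$, with $g$ a polynomial in $\varepsilon$ and the entries, uses at least $c_0s^\omega$ multiplications. Multiplications by constants are not counted.*

Indeed, $f$ lies in the ideal of the $s\times s$ minors [3, Lemma 2.12]. Andrews [3, Section 3], building on [4], proves a lower bound for every nonzero member of this ideal, of the order of the border rank of $s\times s$ matrix multiplication. That border rank is at least $s^\omega$ [7].

*Proof of Proposition 4.1:* Put $k=2(m+r)$, and let $t$ be the largest integer with $3t<c_0(m-1)^\omega$. Let $P$ be a generic $m\times j$ matrix with positive first row, where $j+k<n-m$. We shall extend $P$ by a window of $k$ columns, preserving these two properties, so that the expected cost of the window is at least $t/3$.

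Regard the entries of $P$ as constants and those of the window $N$ as variables. In each tree, consider the first $t$ steps after the $j$-checkpoint reached by $P$, along all paths taken by generic extensions. Stop earlier if a $(j+k)$-checkpoint is met. Keeping numerators and denominators separately, we write each value in these steps as a quotient of polynomials in $N$ that are computable with $3t$ multiplications. Let $\mathcal H$ be the finite set of nonzero polynomials that arise, over all trees.

Let $D_\varepsilon=\operatorname{diag}(1,1/\varepsilon,\dots,1/\varepsilon)$. For each $h\in\mathcal H$ there are an integer $e$ and a polynomial $h^*\ne0$ with
$$\varepsilon^e h(D_\varepsilon N)=h^*(N)+\varepsilon g(N,\varepsilon),$$
where $g$ is a polynomial. By Fact 4.2, $h^*$ does not vanish on all matrices of rank at most $m-2$. Thus $h^*(N'N'')$ is a nonzero polynomial in $N'\in\mathbb R^{m\times(m-2)}$ and $N''\in\mathbb R^{(m-2)\times k}$. Choosing positive $N',N''$ outside finitely many zero sets gives a positive matrix $N_0$ of rank at most $m-2$ at which no $h^*$ vanishes.

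Let $\mathcal N$ be a closed ball about $N_0$, consisting of positive matrices at which no $h^*$ vanishes. For small $\varepsilon>0$, each $h\in\mathcal H$ has constant sign on $D_\varepsilon\mathcal N$. So each tree takes the steps under consideration in the same way for all generic extensions with window in $D_\varepsilon\mathcal N$. Call a tree *fast* if these steps bring it to a $(j+k)$-checkpoint.

We next show that any one column of the window can be made indispensable. The left kernel of $N_0$ has dimension at least two, so it contains a unit vector $u$ with $u_1=0$. Choose $\gamma>0$ so large that $\lambda=u-\gamma e_1$ has negative inner product with every column of $P$. For $1\le i\le k$, let $z_i\in\mathbb R^k$ have entry $k$ in position $i$ and $-1$ elsewhere. Fix $\eta>0$ so that every $N_i=N_0+\eta uz_i^T$ is interior to $\mathcal N$. Define the $m\times n$ matrices
$$A^{(i)}=[\,P\ \ \ D_\varepsilon N_i\ \ \ e_1\cdots e_1\,].$$
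We have
$$\lambda^TD_\varepsilon N_i=\frac\eta\varepsilon z_i^T-\gamma e_1^TN_0,\qquad \lambda^TA^{(i)}\mathbf 1=\frac\eta\varepsilon-O(1)\quad(\varepsilon\to0).$$
Fix $\varepsilon$ small enough. Then $\lambda$ is positive on the sum of the columns of $A^{(i)}$, and negative on every column other than column $j+i$. These inequalities are strict, so we may perturb the columns after $P$ to make $A^{(i)}$ generic. Every solution for this input has $x_{j+i}>0$.

A fast tree reaches the same $(j+k)$-checkpoint $v$ on all the inputs $A^{(i)}$. By Proposition 3.2, it is correct on $A^{(i)}$ only if $j+i\in C_v$. Since $|C_v|\le k/2$, it errs on at least half of these inputs. The error probability on each input is at most $1/3$, so the fast trees have total probability at most $2/3$.

Any generic extension of $P$ by a window in $D_\varepsilon\mathcal N$ therefore has expected cost at least $t/3$ in that window. Starting from the empty matrix, we repeat the construction $\lfloor(n-m-1)/k\rfloor\ge n/(4k)$ times. ∎

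We now turn to small $r$, where a window has only $r+1$ columns. In the hard input, about half of the candidates are tiny columns that can never be discarded. All other columns lie very near a subspace of dimension about $m/2$. The algorithm has no room to keep a window that leaves this subspace. To make sure that a window has not left it, the algorithm must consult $\Omega(m^2)$ stored numbers.

**Proposition 4.3.** *Let $1\le r\le m/4-1$ and $n\ge4(m+r)$. Every deterministic one-pass algorithm for the unit problem with memory $m(m+r)$ has cost at least $m^2n/(512r)$.*

We need two standard facts.

**Fact 4.4.** *If $1\le k\le\min(p-1,q)$, there is a linear space of real $p\times q$ matrices with zero column sums that has dimension $(p-k)(q-k+1)$ and whose nonzero members all have rank at least $k$.*

**Fact 4.5.** *A continuous map from a sphere in $\mathbb R^d$ to $\mathbb R^s$, where $s<d$, takes the same value at some pair of antipodal points.*

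For Fact 4.4, identify the matrices having zero column sums with the $(p-1)\times q$ matrices. Over $\mathbb C$, those of rank less than $k$ form an algebraic cone of codimension $(p-k)(q-k+1)$. A general real subspace of that dimension meets this cone only at zero. Fact 4.5 is the Borsuk–Ulam theorem [17]. Its use against continuous encodings is familiar from approximation theory [13].

*Proof of Proposition 4.3:* Put $k=r+1$, $p=\lfloor m/2\rfloor$ and $q=m-p$. Let $L$ be the space of Fact 4.4. Its dimension $d$ is at least $m^2/32$. For $G\in L$, $Y\in\mathbb R^{q\times(n-p)}$ and $Z\in\mathbb R^{m\times n}$, put
$$A(G,Y,\delta)=\begin{bmatrix}0&Y\\ \delta I_p&GY\end{bmatrix}+\delta^2Z .$$
We call the first $p$ columns *small*. In this proof, $O(\cdot)$ refers to $\delta\to0$ with the dimensions and the algorithm fixed.

*Choice of a path.* Let $\mathcal H$ be the finite set of numerators and denominators of the nonzero rational functions occurring in the tree. For $h\in\mathcal H$, the expression $h(A(G,Y,\delta))$ is a nonzero polynomial in $(G,Y,Z,\delta)$, because $Z$ is unrestricted. Its lowest nonzero coefficient with respect to $\delta$ is a polynomial in $(G,Y,Z)$.

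Choose $(G_0,Y_0,Z)$ at which none of these coefficients vanishes, with the entries of $Y_0$ positive and algebraically independent. This fixes $Z$. There are then a closed ball $\mathcal G\subset L$ about $G_0$, a closed ball $\mathcal Y$ of positive matrices about $Y_0$, and a number $\delta_0>0$ such that every $h\in\mathcal H$ has constant nonzero sign on the matrices
$$A(G,Y,\delta),\qquad G\in\mathcal G,\quad Y\in\mathcal Y,\quad 0<\delta<\delta_0 .\tag{1}$$
All these matrices lie in the region of one leaf. We bound the cost of the path to that leaf.

Let $m\le j$ and $j+k<n-m$. Let $u$ and $v$ be the $j$-checkpoint and the $(j+k)$-checkpoint on the path. We claim that the nodes between them use at least $d$ of the values stored at $u$ as operands. Suppose they use only $\varphi=(\varphi_1,\dots,\varphi_s)$, with $s<d$.

*A hybrid input.* For each $\delta$, the map $G\mapsto\varphi(A(G,Y_0,\delta))$ is continuous on the boundary of $\mathcal G$. By Fact 4.5 it agrees at two antipodal points $G_\delta$ and $G'_\delta$. Along some sequence $\delta\to0$, these converge to antipodal points $G$ and $G'$. The difference $\Delta=G'-G$ is a nonzero member of $L$, so its rank is at least $k$.

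For $Y\in\mathcal Y$, let $Y_{\rm old}$ and $Y_{\rm new}$ be the parts of $Y$ belonging to input columns $p+1,\dots,j$ and $j+1,\dots,j+k$. Choose $Y\in\mathcal Y$ so that it differs from $Y_0$ only in $Y_{\rm new}$, and so that $\Delta Y_{\rm new}$ has rank $k$. This does not affect $\varphi$, which depends only on the first $j$ columns.

Let $H_\delta$ consist of the first $j$ columns of $A(G_\delta,Y,\delta)$, followed by columns $j+1,\dots,j+k$ of $A(G'_\delta,Y,\delta)$. It lies in the region of $u$. It also has the same window and the same value of $\varphi$ as $A(G'_\delta,Y,\delta)$. By induction along the path, every function computed between $u$ and $v$ is defined at $H_\delta$ and has the same value as at $A(G'_\delta,Y,\delta)$. Here we use that no divisor vanishes on the matrices (1). Hence $H_\delta$ lies in the region of $v$.

*Counting the candidates at $v$.* Let $\sigma$ be the sum of the last $p$ coordinates, and let $\lambda$ be $\sigma$ plus the first coordinate. On the small columns of $H_\delta$, both functionals equal $\delta+O(\delta^2)$. On the other columns, $\sigma=O(\delta^2)$, since members of $L$ have zero column sums, and $\lambda$ is bounded below by a positive constant.

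Thus $H_\delta$ is pointed for small $\delta$. Proposition 3.3 gives $x^\delta\ge0$, supported in $C_v$, with $H_\delta x^\delta=H_\delta\mathbf 1$. Applying $\lambda$ to this equation shows that the components $x^\delta_i$ with $i>p$ are bounded. Applying $\sigma$ then gives
$$\sum_{i\le p}x_i^\delta\big(\delta+O(\delta^2)\big)=p\delta+O(\delta^2),$$
so the remaining components are bounded as well.

Let $x$ be a limit point of the $x^\delta$. It is supported in $C_v$ and satisfies
$$Y_{\rm old}(x_{\rm old}-\mathbf 1)+Y_{\rm new}(x_{\rm new}-\mathbf 1)=0,$$
$$GY_{\rm old}(x_{\rm old}-\mathbf 1)+G'Y_{\rm new}(x_{\rm new}-\mathbf 1)=0 .$$
Subtracting $G$ times the first equation from the second gives $\Delta Y_{\rm new}(x_{\rm new}-\mathbf 1)=0$. So $x_{\rm new}=\mathbf 1$, and all $k$ columns of the window are candidates.

The first equation now reads $Y_{\rm old}x_{\rm old}=Y_{\rm old}\mathbf 1$. The matrix $Y_{\rm old}$ has at least $q$ columns and algebraically independent entries. The sum of its columns is therefore not in the span of any $q-1$ of them. So at least $q$ of the columns $p+1,\dots,j$ are candidates.

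Finally, apply Proposition 3.3 to the first $j+k$ columns of $A(G_0,Y_0,\delta)$, which also lie in the region of $v$. As above, we obtain bounded solutions $y^\delta$ supported in $C_v$. Multiplying their equations on the left by $[\,-G_0\ \ I_p\,]$ gives $\delta(y_i^\delta-1)=O(\delta^2)$ for $i\le p$. So all $p$ small columns are candidates.

Altogether $|C_v|\ge k+q+p=m+r+1$. This contradicts Proposition 3.2 and proves the claim.

A node has at most two operands, so each window costs at least $d/2\ge m^2/64$. The path contains $\lfloor(n-2m-1)/k\rfloor\ge n/(8r)$ disjoint windows. ∎

Combining the two propositions gives our main result.

**Theorem 4.6.** *There is a constant $c>0$ such that the following holds for all integers $m\ge2$, $r\ge1$ and $n\ge24(m+r)$. Every deterministic one-pass algorithm for $m\times n$ basis crashing with memory $m(m+r)$ has cost at least*
$$c\,n\Big(m+\frac{m^2}{r}+\frac{m^\omega}{m+r}\Big).$$
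*Every randomized one has cost at least $c\,n\big(m+m^\omega/(m+r)\big)$.*

*Proof:* Reading the input costs $mn$. This covers the first term, and all terms when $m$ is bounded. For large $m$, Proposition 3.1 gives an algorithm for the unit problem with parameters $m'=m-1$, $n'=n-1$ and $r'=6r$. These satisfy $n'\ge4(m'+r')$. Proposition 4.1 gives the last term. Proposition 4.3 gives the middle term if $r'\le m'/4-1$, and otherwise $m^2/r=O(m)$. ∎

To compare this with Proposition 2.3, cut a square product into slabs. This gives $\omega(\rho)\ge\omega-1+\rho\ge1+\rho(\omega-1)$ for $0\le\rho\le1$. The term $mr^{w-1}$ in that proposition therefore does not affect the exponent.

**Corollary 4.7.** *Fix $\epsilon>0$, and let $r\ge1$ and $n\ge24(m+r)$. The least cost of deterministic one-pass basis crashing with memory $S=m(m+r)$ is*

*(i) $\Theta(m^2n)$, if $r$ is bounded;*

*(ii) $\Omega(m^2n/r)$ and $O(m^{2+\epsilon}n/r)$, if $r\le m^\alpha$;*

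*(iii) $\Omega(mn+m^{\omega+1}n/S)$ and $O(mn+m^{\omega+1+\epsilon}n/S)$, if $r\ge m$.*

*Part (iii) also holds for randomized algorithms.*

One range is not settled. For $r=m^\rho$ with $\alpha<\rho<1$, we have shown only that the exponent of the deterministic cost per column lies between $\max(2-\rho,\ \omega-1)$ and $\omega(\rho)-\rho$. We also do not know whether the term $m^2/r$ is necessary for randomized algorithms, or what the tradeoff is for two or more passes.
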